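# A Parity Obstruction for Cycle Basis Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

The high-temperature expansion of the Ising model gives each even subgraph $Y$ of a graph the weight $\lambda^{|Y|}$, where $0<\lambda<1$. Streib and Streib studied Markov chains that sample from this distribution by adding elements of a fixed cycle basis. They showed that, for small $\lambda$, every such chain on the 2-dimensional torus mixes in time exponential in the side length. Their proof separates long bases from short ones, and it uses topological graph theory and a large deviation theorem for the magnetization.

We give a short proof that treats all bases at once. It combines a union bound over paths with a parity that the chain can change only by visiting an exponentially unlikely set. The only result we quote is the conductance bound. The proof applies to the torus of any fixed dimension $d\ge2$, for any fixed $\lambda\le(4d-2)^{-2}$. The same method gives the other two theorems of Streib and Streib, on long bases and on fundamental bases of grids, for every fixed $\lambda\in(0,1)$.

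## 1 Introduction

With no external field, the partition function of the ferromagnetic Ising model is a weighted count of even subgraphs, up to an explicit factor. The approximation algorithm of Jerrum and Sinclair [6] is built on this fact, but its Markov chain also visits subgraphs with vertices of odd degree. Streib and Streib [13] asked whether such visits can be avoided. To each basis $\mathcal B$ of the cycle space they associated a chain $\mathcal M(\mathcal B)$ that adds one basis element at a time.

They proved three lower bounds, each for small edge weight $\lambda$. The chain is slow if a long basis element is needed to express some 4-cycle. It is slow for every fundamental basis of a grid. Finally, it is slow for every short basis of the 2-dimensional torus. The first and third bounds together give their central conclusion: on this torus, no basis mixes rapidly. The third has the hardest proof, which passes to spin configurations on the dual graph and invokes a theorem of Miracle, Randall, and Streib [10] on the improbability of nearly balanced configurations. We know of no other proof of it.

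Here we derive all three bounds from two elementary lemmas. For the torus we need one further lemma, about a function that is additive on small even subgraphs but is not linear on the whole cycle space. This argument makes no reference to the lengths of the basis elements. Each bound is obtained for a wider range of $\lambda$ than in [13], and the torus bound holds in every dimension $d\ge2$.

Section 2 fixes notation. Section 3 defines the chain, states the theorems, and compares the method with earlier work. Section 4 proves the two general lemmas and the first two theorems. Section 5 treats the torus, and Section 6 lists some remaining questions.

## 2 Preliminaries

**2.1 The Ising model.** Let $G=(V,E)$ be a finite, simple, connected graph on $n$ vertices. We identify subgraphs with their edge sets. A subgraph is *even* if all of its degrees are even, and $\mathcal E$ denotes the set of even subgraphs. Throughout, $0<\lambda<1$ and

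$$
\pi(Y)=\frac{\lambda^{|Y|}}{Z},\qquad Z=\sum_{Y\in\mathcal E}\lambda^{|Y|},\qquad \rho=\frac{2\sqrt\lambda}{1+\lambda}.
$$

The distribution $\pi$ is called $\pi'$ in [13]. Observe that $\rho<1$ and $\rho<2\sqrt\lambda$.

For arbitrary edge weights $t_e$, the high-temperature expansion is the identity

$$
\sum_{Y\in\mathcal E}\ \prod_{e\in Y}t_e\;=\;2^{-n}\sum_{\sigma\in\{\pm1\}^V}\ \prod_{uv\in E}(1+t_{uv}\sigma_u\sigma_v). \tag{2.1}
$$

To verify it, expand the product on the right. The term indexed by $Y\subseteq E$ contains $\prod_v\sigma_v^{\deg_Y(v)}$, whose average is $1$ if $Y$ is even and $0$ otherwise. When every $t_e$ equals $\lambda=\tanh\beta$, the identity shows that $2^n(\cosh\beta)^{|E|}Z$ is the Ising partition function at inverse temperature $\beta$.

**2.2 Cycle bases.** Under symmetric difference $\oplus$, the set $\mathcal E$ is a vector space over $\mathbb F_2$. A *cycle basis* $\mathcal B$ is any basis of this space; its elements need not be connected. We write $\operatorname{supp}(Y)$ for the set of basis elements that occur in the expansion of $Y$. If $G$ has a 4-cycle, the *length* of $\mathcal B$ is defined, as in [13], by

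$$
L=\max\{|B| : B\in\operatorname{supp}(X)\text{ for some 4-cycle }X\}.
$$

Given a spanning tree $T$, each edge $e\notin T$ closes a unique cycle $C_e$ in $T+e$. These cycles form the *fundamental cycle basis* of $T$.

For $d\ge2$ and $s\ge3$, let $G_d(s)$ be the nearest-neighbor grid on $\{0,\dots,s-1\}^d$. Let $G_d^p(s)$ be the torus, in which coordinates are read modulo $s$. In both graphs, $(i,j)$ abbreviates the vertex $(i,j,0,\dots,0)$.

**2.3 Markov chains.** Let $P$ be an irreducible, aperiodic transition matrix on $\mathcal E$ with stationary distribution $\pi$. Its *mixing time* $\tau$ is the least $t$ such that, for every $Y$, the distribution $P^t(Y,\cdot)$ is within $1/4$ of $\pi$ in total variation. The flow out of a set $S\subseteq\mathcal E$ is

$$
Q(S)=\sum_{Y\in S,\ Y'\notin S}\pi(Y)P(Y,Y').
$$

We use the standard conductance bound [7, Theorem 7.3].

**Theorem 2.1.** *If $0<\pi(S)\le 1/2$, then $\tau\ge \pi(S)/(4Q(S))$.*

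## 3 Algorithm and Results

**3.1 Cycle basis Markov chains.** In state $Y$, the chain $\mathcal M(\mathcal B)$ of [13] picks a uniformly random $B\in\mathcal B$ and proposes $Y\oplus B$. It accepts with probability $\frac12\min\{1,\pi(Y\oplus B)/\pi(Y)\}$ and otherwise remains at $Y$. This lazy Metropolis chain is irreducible and has stationary distribution $\pi$. From now on, $\tau$ is its mixing time.

**3.2 Our results.** The following theorems are numbered to match those of [13] that they imply. In asymptotic statements, $\lambda$ and $d$ are fixed. Implied constants may depend on them, but never on the basis.

**Theorem 3.1.** *Let $G$ contain a 4-cycle, and let $\mathcal B$ be a cycle basis of length $L$. For every $\lambda\in(0,1)$,*

$$
\tau\ \ge\ \frac{\lambda^4}{8}\,\rho^{-L}-\frac14 .
$$

In [13] the bound is $\Omega(2^{L/2})$, under the hypothesis $\lambda<\Delta^{-3}/2$, where $\Delta$ is the maximum degree. Since $\Delta\ge2$, that hypothesis forces $\lambda<1/16$ and $\rho<1/2$. Theorem 3.1 then gives $\Omega(2^L)$.

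**Theorem 3.2.** *Let $d\ge 2$ and $s\ge3$. Every fundamental cycle basis of $G_d(s)$ or $G_d^p(s)$ has length at least $\lfloor s/2\rfloor$. Hence, for every fixed $\lambda\in(0,1)$, its chain has $\tau\ge2^{\Omega(s)}$.*

The corresponding hypothesis in [13] is $\lambda<1/(16d^3)$.

**Theorem 3.3.** *Let $d\ge2$ and $s\ge3$, and let $\mathcal B$ be any cycle basis of $G_d^p(s)$. Then*

$$
\tau\ \ge\ \frac{\lambda^4}{16\,s^d}\,\big((2d-1)\rho\big)^{-\lfloor s/2\rfloor}-\frac14 .
$$

*In particular, $\tau\ge 2^{\Omega(s)}$ for fixed $d$ and fixed $0<\lambda\le(4d-2)^{-2}$.*

For $d=2$ this covers every basis and every $\lambda\le1/36$. Theorem 3.3 of [13] assumes $d=2$, $L<s$, and $\lambda<0.004$.

**3.3 Techniques and earlier work.** We label each even subgraph with one bit. Outside an unlikely set, every move preserves the label, while adding a certain 4-cycle reverses it. A 4-cycle changes weights by a bounded factor, so both labels are likely and the chain has a bottleneck. This use of a 4-cycle is due to Streib and Streib, as is the label in the proof of Theorem 3.1.

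The simplification has two sources. First, a termwise comparison in (2.1) replaces the encoding argument of [13, Lemma 4.1]. Second, on the torus we replace the majority spin by a parity. This removes the need for homotopy classes, bonds, dual graphs, the induction over bases, the isoperimetric estimate, and the theorem of [10].

Several ingredients have precedents. Lemma 4.1 is a routine consequence of (2.1), and for small $\lambda$ a similar estimate follows from the coupling of Grimmett and Janson [5]. The union bound over half-occupied paths is the one used by Dennis, Kitaev, Landahl, and Preskill for the toric code [4]. The absence of long connections in the union of two configurations is also exploited in [2].

Randall [11] used topological features in place of densities to locate bottlenecks. Labels computed one small component at a time appear in the theory of self-correcting memories [1, 3]. Related arguments give slow mixing for $\mathbb Z_2$ gauge theories in the work of Stahl, Placke, Khemani, and Li [12] and of Malacan [9]. These works are the closest to Section 5, but they concern spin updates of restricted size. What we add is an elementary formula for a label on even subgraphs, together with a linear correction that adapts it to an arbitrary basis.

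## 4 Long cycle bases

We first prove the two lemmas on which all three theorems rest. For $A\subseteq E$, define

$$
\mathcal H_A=\{Y\in\mathcal E:\ |Y\cap A|\ge|A|/2\}.
$$

If two sets cover $A$, one of them contains at least half of it. Therefore

$$
Y,Y'\in\mathcal E\setminus\mathcal H_A\quad\Longrightarrow\quad A\not\subseteq Y\cup Y'. \tag{4.2}
$$

**Lemma 4.1.** *For every $A\subseteq E$, we have $\pi(\mathcal H_A)\le\rho^{|A|}$.*

*Proof.* In (2.1), start with all weights equal to $\lambda$ and raise the weights on $A$ to $1$. All factors on the right are nonnegative, and

$$
1+\sigma_u\sigma_v\le\frac{2}{1+\lambda}\,(1+\lambda\sigma_u\sigma_v).
$$

So the sum grows by a factor of at most $(2/(1+\lambda))^{|A|}$. Dividing by $Z$ gives

$$
\lambda^{-|A|/2}\,\pi(\mathcal H_A)\ \le\ \sum_{Y\in\mathcal E}\pi(Y)\,\lambda^{-|Y\cap A|}\ \le\ \Big(\frac2{1+\lambda}\Big)^{|A|}. \qquad\square
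$$

**Lemma 4.2.** *Let $X$ be a 4-cycle, let $h:\mathcal E\to\mathbb F_2$, and let $\mathcal H\subseteq\mathcal E$ satisfy $\pi(\mathcal H)\le\varepsilon$, where $\varepsilon>0$. Suppose that for all $Y,Y'\in\mathcal E\setminus\mathcal H$:*

*(i) if $Y\oplus Y'\in\mathcal B$, then $h(Y)=h(Y')$;*

*(ii) if $Y\oplus Y'=X$, then $h(Y)\ne h(Y')$.*

*Then $\tau\ge\lambda^4/(8\varepsilon)-1/4$.*

*Proof.* Choose $i\in\mathbb F_2$ so that $S=\{Y\in\mathcal E\setminus\mathcal H: h(Y)=i\}$ has $\pi(S)\le1/2$. By (i), every move out of $S$ enters $\mathcal H$. Stationarity then gives $Q(S)\le\pi(\mathcal H)\le\varepsilon$.

The pairs $\{Y,Y\oplus X\}$ partition $\mathcal E$, and by (ii) each pair has a member in $S\cup\mathcal H$. The two weights in a pair differ by a factor of at most $\lambda^{-4}$, so each member carries at least a fraction $\lambda^4/2$ of their sum. Hence $\pi(S)\ge\lambda^4/2-\varepsilon$. If this quantity is positive, apply Theorem 2.1. Otherwise the claimed bound is trivial. $\square$

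*Proof of Theorem 3.1.* Take a 4-cycle $X$ and an element $B\in\operatorname{supp}(X)$ with $|B|=L$. Let $h(Y)$ be the coefficient of $B$ in $Y$, and let $\mathcal H=\mathcal H_B$. Since $h$ is linear and $h(X)=1$, condition (ii) holds. The only basis element whose addition changes $h$ is $B$. By (4.2), two states outside $\mathcal H$ cannot differ by $B$, so (i) holds. Lemma 4.1 allows us to apply Lemma 4.2 with $\varepsilon=\rho^L$. $\square$

### 4.1 Fundamental cycle bases of grids

It is well known that every spanning tree of a grid has a long fundamental cycle. Lin and Lin [8] determine the optimal bound for $G_d(s)$. We need only the order of magnitude, which follows from the familiar fact that the paths joining three vertices of a tree have a vertex in common.

*Proof of Theorem 3.2.* Let $T$ be the spanning tree, let $L$ be the length of its basis, and put $k=\lfloor s/2\rfloor$. Distances are measured in $G$.

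Every edge $e\notin T$ lies in some 4-cycle $X$, and $C_e$ is the only basis element containing $e$. Thus $C_e\in\operatorname{supp}(X)$ and $|C_e|\le L$. It follows that, for every edge $uv$ of $G$, the tree path from $u$ to $v$ stays within distance $L/2$ of $u$. (For $uv\in T$ this holds because $L\ge3$.)

Let $z$ be the vertex common to the three tree paths between the corners $(0,0)$, $(k,0)$, and $(0,k)$. Take any path $W$ in $G$ between two of these corners. Replacing each edge of $W$ by its tree path gives a walk in $T$, which must visit $z$. So $z$ is within distance $L/2$ of a vertex of $W$.

Apply this to the three arcs into which the corners divide the boundary of the square $[0,k]^2$. We find that $z$ is within $L/2$ of $\{x_1=0\}$, of $\{x_2=0\}$, and of $\{x_i=k\}$ for some $i\in\{1,2\}$. In both graphs, the sets $\{x_i=0\}$ and $\{x_i=k\}$ are at distance $k$. Hence $L\ge k$, and Theorem 3.1 gives the bound on $\tau$. $\square$

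## 5 Arbitrary Cycle Bases of $G_d^p(s)$

In this section $G=G_d^p(s)$ and $k=\lfloor s/2\rfloor$. We first define a parity $w$ that does not depend on the basis. We then add a linear function to it to obtain the label required by Lemma 4.2.

**5.1 No long path implies additivity.** Let $U=\{x\in V: 1\le x_1,x_2\le k\}$. The edges with exactly one end in $U$ form four *sides*. Those of the *left* side join $x_1=0$ to $x_1=1$, and those of the *right* side join $x_1=k$ to $x_1=k+1$. The *bottom* and *top* sides are defined in the same way using $x_2$.

A connected subgraph with edges in two opposite sides has a vertex with $x_i=0$ and a vertex with $x_i=k$, for $i=1$ or $i=2$. It therefore contains a path with $k$ edges.

Let $a(Y)$ and $b(Y)$ be the numbers, modulo 2, of edges of $Y$ in the left side and in the bottom side. For $Y\in\mathcal E$, define

$$
w(Y)=\sum_{K}a(K)\,b(K)\ \in\ \mathbb F_2,
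$$

where $K$ runs over the connected components of $Y$. (For intuition, when $d=2$ and $Y$ is a short cycle, $w(Y)$ records whether $Y$ surrounds the face where the left and bottom sides meet.)

**Lemma 5.1.** *If $Y,Y'\in\mathcal E$ and $Y\cup Y'$ contains no path with $k$ edges, then*

$$
w(Y\oplus Y')=w(Y)+w(Y').
$$

*Proof.* Each component of $Y$, $Y'$, or $Y\oplus Y'$ is even and lies in a single component of $Y\cup Y'$. We can treat the components of $Y\cup Y'$ separately, so assume that $D=Y\cup Y'$ is connected.

If $D$ misses the left side or the bottom side, all three terms are zero. Otherwise $D$ misses both the right side and the top side, since it has no path with $k$ edges. Any even subgraph $K$ has an even number of edges leaving $U$, as one sees by summing its degrees over $U$. For $K\subseteq D$, this says that $a(K)=b(K)$, and so $a(K)b(K)=a(K)$. Thus $w$ agrees with the linear function $a$ on each of $Y$, $Y'$, and $Y\oplus Y'$. $\square$

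However, $w$ is not linear on all of $\mathcal E$. For $i,j\in\mathbb Z_s$, let $X_{ij}$ be the 4-cycle with vertices $(i,j)$, $(i+1,j)$, $(i+1,j+1)$, $(i,j+1)$. Each edge of the plane $\{x_3=\dots=x_d=0\}$ lies in exactly two of these squares. Only $X_{00}$ meets both the left and the bottom side, and it has exactly one edge in each. Therefore

$$
\bigoplus_{i,j}X_{ij}=\emptyset\qquad\text{but}\qquad\sum_{i,j}w(X_{ij})=1. \tag{5.3}
$$

**5.2 Bottleneck between the two parities.** We now fit $w$ to the given basis.

*Proof of Theorem 3.3.* Let $f:\mathcal E\to\mathbb F_2$ be the linear function that agrees with $w$ on $\mathcal B$, and put $h=w+f$. Then $h(B)=0$ for every $B\in\mathcal B$. By (5.3) and the linearity of $f$, we have $\sum_{i,j}h(X_{ij})=1$. So $h(X)=1$ for some 4-cycle $X$.

Let $\mathcal H$ be the union of the sets $\mathcal H_A$ over all paths $A$ with $k$ edges. There are at most $s^d\cdot2d\,(2d-1)^{k-1}\le 2s^d(2d-1)^k$ such paths, so Lemma 4.1 gives

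$$
\pi(\mathcal H)\le\varepsilon:=2s^d\big((2d-1)\rho\big)^k .
$$

If $Y,Y'\in\mathcal E\setminus\mathcal H$, then $Y\cup Y'$ contains no path with $k$ edges, by (4.2). Lemma 5.1 and the linearity of $f$ yield

$$
h(Y)+h(Y')=h(Y\oplus Y').
$$

The right side is $0$ when $Y\oplus Y'\in\mathcal B$ and is $1$ when $Y\oplus Y'=X$. These are conditions (i) and (ii) of Lemma 4.2, which gives the stated bound.

Finally, if $\lambda\le(4d-2)^{-2}$, then $(2d-1)\rho<(4d-2)\sqrt\lambda\le1$, so the bound is $2^{\Omega(s)}$. $\square$

## 6 Conclusions and Future Work

Slow mixing on the torus comes from the single relation (5.3). A linear function can match $w$ on any basis, but it cannot match $w$ on all unit squares. The particular transition probabilities played no part. The same bounds therefore hold for every irreducible, aperiodic chain with stationary distribution $\pi$ that adds at most one element of $\mathcal B$ in each step.

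Streib and Streib suggest allowing extra short cycles as moves. If all unit squares are allowed, the function $f$ no longer exists, and our argument says nothing about the resulting chain. We have also made no attempt to optimize the range of $\lambda$ in Theorem 3.3. It would be interesting to have an equally elementary proof for the entire high-temperature phase.
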